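\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}{Fact}
\newtheorem{question}{Question}

\title{The price of exactness in PSD factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurate an approximate PSD factorization must be to guarantee an exact one. For factorizations of size $r$ of integer matrices with largest entry $H$, the threshold is $(2H)^{-2^{\Theta(r^6)}}$. The same exponent governs running time. Under the Exponential Time Hypothesis, deciding whether a matrix of encoding length polynomial in $r$ has PSD rank at most $r$ takes time $2^{\Theta(r^6)}$. Likewise, deciding whether a fixed matrix of rank two factors from a polytope given by $p$ inequalities in $\R^d$ can take time $p^{\Theta(d^3)}$. Each exponent is the cube of the dimension of the factors, whereas a count of parameters suggests the square. The PSD bounds come from a linear matrix inequality of order $O(r)$ that extracts $r^2$ bits from one point of a parabola.
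\end{abstract}

\section{Introduction}

Constrained matrix factorizations link convex optimization with communication complexity and data analysis. We are concerned with the following form of the problem.
\begin{quote}
Given a set $K\subseteq\R^d$ and a matrix $M\in\R^{n\times m}$, are there $u_1,\dots,u_n,v_1,\dots,v_m\in K$ with $M_{ij}=\langle u_i,v_j\rangle$ for all $i,j$?
\end{quote}
If there are, we say that $M$ \emph{factors from $K$}. When $K$ is the cone $\Sym^r_+$ of real positive semidefinite $r\times r$ matrices, this is a \emph{PSD factorization of size $r$}, and the least possible $r$ is the \emph{PSD rank} of $M$. Taking $K=\R^r_+$ gives the nonnegative rank. For slack matrices, these ranks are the sizes of the smallest semidefinite and linear extended formulations~\cite{survey,yannakakis}.

Arora, Ge, Kannan and Moitra~\cite{AGKM} showed that nonnegative rank at most $r$ can be recognized in polynomial time for fixed $r$. They also ruled out time $(nm)^{o(r)}$ under the Exponential Time Hypothesis (ETH). Moitra~\cite{moitra} improved their algorithm to $(2^rnm)^{O(r^2)}$ operations. For PSD rank, Gouveia, Robinson and Thomas~\cite{GRT} obtained $(nm)^{O(r^5)}$ operations when $\rank M=\binom{r+1}2$, and raised the general case. Shitov proved that the general problem is polynomial for fixed $r$~\cite{shitov-easy} and $\exists\R$-complete when $r$ is part of the input~\cite{shitov-hard}.

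Our starting point is the work of Basu, Dinitz and Li~\cite{BDL}. Write $\|M\|_\infty=\max_{i,j}|M_{ij}|$. An \emph{$\epsilon$-approximate} PSD factorization of $M$ is a PSD factorization of some $M'$ with $\|M-M'\|_\infty\le\epsilon\|M\|_\infty$. They compute one of size $r$ for matrices of PSD rank $r$, in polynomial time for fixed $r$ and $\epsilon$. To do so they replace the cone by a polyhedron in $\R^d$ with $p$ inequalities and factor $M$ exactly from that polyhedron. The exponent of their running time exceeds $p^{2^d}$. Their method thus introduces two parameters, $\epsilon$ and $p$, whose real cost does not seem to have been examined.

\begin{question}\label{quest}
How small must $\epsilon$ be before an $\epsilon$-approximate PSD factorization of an integer matrix guarantees an exact one of the same size? And how does the cost of exact factorization grow with the description of $K$, that is, with $p$ or with $r$?
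\end{question}

There is a natural guess. Once $O(d^2)$ real parameters are fixed, the factors can be found separately by convex programming (Proposition~\ref{prop:projector}). One therefore expects the exponent $d^2$, which is of order $r^4$ for the PSD cone. We prove that the right exponent is $d^3$. Our first result is unconditional.

\begin{theorem}\label{thm:accuracy}
There are constants $C,c>0$ for which the following hold, with $H=\|M\|_\infty$.
\begin{enumerate}
\item[(a)] If a nonzero nonnegative integer matrix $M$, of any dimensions, has an $\epsilon$-approximate PSD factorization of size $r$ with $\epsilon=(2H)^{-2^{Cr^6}}$, then its PSD rank is at most $r$.
\item[(b)] For every sufficiently large $r$, some nonnegative integer matrix $M$ of encoding length $r^{O(1)}$ has PSD rank greater than $r$ and has an $\epsilon$-approximate PSD factorization of size $r$ with $\epsilon=(2H)^{-2^{cr^6}}$.
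\end{enumerate}
\end{theorem}

In the next two theorems, $N$ is the encoding length of the input.

\begin{theorem}\label{thm:time}
\begin{enumerate}
\item[(a)] Whether a rational $n\times m$ matrix has PSD rank at most $r$ can be decided in time $2^{O(r^6)}(n+m)^{O(r^4)}N^{O(1)}$.
\item[(b)] Under ETH there is $c>0$ such that this cannot be decided in time $O(2^{cr^6})$, even on inputs with $N\le r^{O(1)}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:polyhedron}
\begin{enumerate}
\item[(a)] Whether a rational $n\times m$ matrix factors from a polyhedron given by $p\ge2$ rational inequalities in $\R^d$ can be decided in time $p^{O(d^3)}(n+m)^{O(d^2)}N^{O(1)}$.
\item[(b)] Under ETH there is $c>0$ with the following property. For every sufficiently large $d$ there is a fixed positive integer matrix $M_d$ of rank two such that no algorithm decides in time $O(p^{cd^3})$ whether $M_d$ factors from a given polytope in $\R^d$. This holds even when the coefficients of the $p$ inequalities have $O(\log p)$ bits.
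\end{enumerate}
\end{theorem}

The lower bounds are the main contribution. The upper bounds follow the quantifier elimination approach of~\cite{GRT,moitra,shitov-easy}, arranged so that the exponents match. Theorem~\ref{thm:time}(b) excludes running time $N^{o(r^6/\log r)}$. In particular, under ETH the bound $(nm)^{O(r^5)}$ of~\cite{GRT} has no counterpart for general matrices in the Turing model.

\subsection{Technical overview.}
We make the column factors store $\Theta(d^2)$ unknown real numbers. Each row factor reads a few of them and must solve a convex feasibility problem that depends on what it has read. Since $\rank M$ is well below $d$, the row has $\Theta(d)$ free coordinates with which to solve this problem. We use them to extract $\Theta(d)$ digits from a stored number, or to square it $\Theta(d)$ times. This gives $\Theta(d^3)$ digits or squarings in all.

For polyhedra, the digits come from folding a parabola. Folding goes back to Ben-Tal and Nemirovski~\cite{BN} and Kaibel and Pashkovich~\cite{KP}. Bach, Disser, Huiberts and Mosis~\cite{BDHM} give a closely related lift of a polygon inscribed in a parabola.

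The PSD cone needs more. Khachiyan's example (see~\cite{PT}) and the circuit simulation of Tarasov and Vyalyi~\cite{TV} spend a diagonal block on each multiplication, so only $O(r)$ multiplications fit into order $r$. We instead force one exact \emph{matrix} square, and feed its entries back into the matrix being squared. Weak feedback keeps the constraint convex. We pack $\Theta(r^2)$ scalar squarings into that matrix square using the arithmetic progressions of Ruzsa and Szemer\'edi~\cite{RS}. Rather than discarding progressions to avoid unwanted products, we order them so that those products are small, in the spirit of Strassen's degeneration of matrix multiplication~\cite{strassen}.

\subsection{Model of computation.}
Inputs are rational and written in binary, and running times refer to deterministic Turing machines. ETH~\cite{IP} asserts that, for some $c_0>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{c_0\nu})$. Every clause has exactly three literals, possibly repeated, and we may assume that there are $O(\nu^3)$ clauses.

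\section{Preliminaries}

Let $[q]=\{1,\dots,q\}$, and let $\Sym^r$ be the space of symmetric $r\times r$ matrices. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{sp}$ for the spectral norm. LMI stands for linear matrix inequality. We often use that a zero diagonal entry of a PSD matrix forces its row to vanish. This and Schur complements give the following two facts.

\begin{fact}\label{fact:quadratic}
Arrange a vector $v$ with at most $k^2$ entries as a $k\times k$ matrix $V$, padding with zeros. Then $\|v\|^2\le t$ if and only if $\left(\begin{smallmatrix}I&V\\V^T&Y\end{smallmatrix}\right)\succeq0$ and $\tr Y\le t$ for some $Y$. One may take $Y=V^TV$.
\end{fact}

\begin{fact}\label{fact:switch}
Let $\Phi\in\R^{k\times k}$ and $S\subseteq[k]$. Let $\Delta$ be diagonal, with entries $0$ on $S$ and $W_0$ elsewhere. If $\left(\begin{smallmatrix}\Delta&\Phi\\\Phi^T&I\end{smallmatrix}\right)\succeq0$, then the rows of $\Phi$ indexed by $S$ vanish. The converse holds when $\|\Phi\|^2\le W_0$.
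\end{fact}

The upper bounds use two known results.

\begin{theorem}[\cite{BDP}]\label{thm:rescale}
A matrix $M$ with a PSD factorization of size $r$ has one in which every factor has spectral norm at most $\sqrt{r\|M\|_\infty}$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 14.16, Algorithm 14.1, Theorem 13.22]{BPR}}]\label{thm:qe}
Consider $p\ge1$ integer polynomials in $X\in\R^k$ and $Y\in\R^\ell$, of degree at most $\Delta\ge2$, with coefficients of at most $\tau$ bits. Let $\varphi(X,Y)$ be a Boolean combination of sign conditions on them.
\begin{enumerate}
\item[(a)] The formula $\exists X\,\varphi(X,Y)$ is equivalent to a quantifier-free formula whose polynomials have degree $\Delta^{O(k)}$ and integer coefficients of $\tau\Delta^{O(k\ell)}$ bits.
\item[(b)] There are $(p\Delta)^{O(k)}$ polynomials in $Y$, with the same bounds on degree and bits, such that the truth value of $\exists X\,\varphi(X,Y)$ is constant on every connected set on which their signs are constant.
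\item[(c)] If the given polynomials involve only $Y$, one can compute a point in every connected component of every sign condition on them. The coordinates of each point are given as rational functions of one real algebraic number.
\end{enumerate}
Up to factors polynomial in $\tau$ and the length of $\varphi$, the objects in (a) and (b) can be computed in time $(p\Delta)^{O(k\ell)}$, and those in (c) in time $(p\Delta)^{O(\ell)}$.
\end{theorem}

The following observation supplies the $O(d^2)$ parameters mentioned above.

\begin{prop}\label{prop:projector}
Let $M_{ij}=\langle a_i,b_j\rangle$ with $a_i,b_j\in\R^k$. Then $M$ factors from $K\subseteq\R^d$ if and only if there is an orthogonal projection $\Pi$ of $\R^{d+k}$ such that
\begin{equation}\label{eq:projector}
\exists u\in K:\ (I-\Pi)(u,a_i)=0\quad(i\in[n]),\qquad
\exists v\in K:\ \Pi(v,-b_j)=0\quad(j\in[m]).
\end{equation}
\end{prop}
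\begin{proof}
The equation $\langle u_i,v_j\rangle=M_{ij}$ says that $(u_i,a_i)$ is orthogonal to $(v_j,-b_j)$. Given a factorization, project onto the span of the vectors $(u_i,a_i)$. Conversely, the image and kernel of $\Pi$ are orthogonal.
\end{proof}

\begin{prop}\label{prop:algorithm}
Let $K\subseteq\R^d$ be the image, under a given rational polynomial map of degree at most two, of a polyhedron with $p\ge0$ rational inequalities in $\R^d$. Whether $M$ factors from $K$ can be decided in time $(p+2)^{O(d^3)}(n+m)^{O(d^2)}N^{O(1)}$.
\end{prop}
\begin{proof}
Reject if $k=\rank M>d$. Otherwise compute rational $a_i,b_j\in\R^k$ as above. The symmetric matrix $\Pi$ has $O(d^2)$ entries. After summing squares, each condition in~\eqref{eq:projector} has $d$ quantified variables and $p+1$ polynomials of degree at most six. Apply Theorem~\ref{thm:qe}(a) and (b) to each condition separately.

The families from (b), together with $\|\Pi^2-\Pi\|^2$, contain $(n+m)(p+2)^{O(d)}$ polynomials of degree $2^{O(d)}$. Apply (c) to their union. If some orthogonal projection satisfies~\eqref{eq:projector}, then so does one of the sample points. We check each sample point using the formulas from (a). All these steps fit within the stated time.
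\end{proof}

This proves Theorem~\ref{thm:polyhedron}(a). It also proves Theorem~\ref{thm:time}(a), on taking $d=r^2$, $p=0$ and the map $G\mapsto GG^T$.

All our lower bounds pass through one intermediate problem. Fix $q\ge2$ and put $w=2q+1$. We name the coordinates of $\zeta\in\R^w$ as $\zeta_0,x_1(\zeta),y_1(\zeta),\dots,x_q(\zeta),y_q(\zeta)$.

\begin{definition}
A \emph{test system} of height $h$ is a finite list of tests. A test $t$ consists of addresses $a_1,a_2,a_3\in[h]$ and a set $\cD_t\subseteq(\R^w)^3$. A \emph{solution} is a family of vectors $X^s_a\in\R^w$, for $s\in[3]$ and $a\in[h]$, together with real multipliers $\lambda_1,\lambda_2,\lambda_3$ for each test, such that
\[
(\zeta^1,\zeta^2,\zeta^3):=(\lambda_1X^1_{a_1},\lambda_2X^2_{a_2},\lambda_3X^3_{a_3})\in\cD_t .
\]
The solution is \emph{bounded} if all entries and multipliers lie in $[-1,1]$.
\end{definition}

A \emph{cell} is a pair $(a,j)\in[h]\times[q]$. Every system below contains the following \emph{basic tests}, with addresses $(a,a,a)$:
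\begin{align}
&\zeta^1_0=1,\quad \zeta^1=\zeta^2=\zeta^3 &&\text{for each }a\in[h],\label{eq:copy}\\
&\zeta^1_0=1,\quad \zeta^2_0=x_j(\zeta^1),\quad x_j(\zeta^2)=y_j(\zeta^1) &&\text{for each cell }(a,j).\label{eq:square}
\end{align}

\begin{prop}\label{prop:cells}
In any solution of the basic tests, $X^1_a,X^2_a,X^3_a$ are nonzero multiples of a common vector $(1,x_{a1},x_{a1}^2,\dots,x_{aq},x_{aq}^2)$. Conversely, any such vectors with all $x_{aj}\in[-1,1]$ give a bounded solution.
\end{prop}
\begin{proof}
Test~\eqref{eq:copy} gives a common vector $X_a$ with first coordinate $1$. In~\eqref{eq:square} we then have $\zeta^1=X_a$ and $\zeta^2=x_j(X_a)X_a$, so the last equation is $x_j(X_a)^2=y_j(X_a)$. For the converse, use the multipliers $(1,1,1)$ and $(1,x_{aj},0)$.
\end{proof}

We call $x_{aj}$ the \emph{content} of the cell. A test with $a_s=a$ that requires $\zeta^s_0=1$ sees $(x_j(\zeta^s),y_j(\zeta^s))=(x_{aj},x_{aj}^2)$. We say that it \emph{reads} the cell $(a,j)$.

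\section{Factorizations from a polyhedron}

We prove Theorem~\ref{thm:polyhedron}(b) first, since it displays the method in a simpler setting. One lemma converts tests into a factorization problem, and a second extracts digits.

\begin{lemma}\label{lem:polytope}
Suppose that each $\cD_t$ is the coordinate projection of a polytope $\widehat\cD_t\subseteq[-1,1]^{3w+e}$ given by inequalities. In polynomial time one can construct a polytope $P\subseteq\R^{3h+3w+e+2}$ and a positive integer matrix $M$ of rank two such that:
\begin{enumerate}
\item[(a)] if $M$ factors from $P$, then the system has a solution;
\item[(b)] if the system has a bounded solution, then $M$ factors from $P$.
\end{enumerate}
The matrix $M$ depends only on $h,w,e$ and the number of tests.
\end{lemma}
\begin{proof}
Put $D=3h+3w+e$, and write points of $\R^D$ as $(\lambda,\zeta,\omega)$, where $\lambda=(\lambda_{s,a})\in\R^{3h}$. Each test gives a \emph{row polytope}: we require $(\zeta,\omega)\in\widehat\cD_t$, let the three coordinates $\lambda_{s,a_s}$ range over $[-1,1]$, and set the other $\lambda_{s,a}$ to zero.

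Each coordinate $\zeta^s_l$ gives a \emph{column polytope}: that coordinate is $-1$, the coordinates $\lambda_{s,a}$ for $a\in[h]$ range over $[-1,1]$, and all others vanish. Denote the free coordinates of a point in it by $(X^s_a)_l$. This point is orthogonal to a point of a row polytope exactly when the latter satisfies $\zeta^s_l=\lambda_{s,a_s}(X^s_{a_s})_l$. So a choice of one point per polytope, with rows orthogonal to columns, gives a solution. Every bounded solution gives such a choice.

Number these polytopes $P_2,\dots,P_{T-1}$, and let $P_1=P_T=\{0\}$, described by $\pm u_k\le0$. By adding row polytopes equal to $\{0\}$, assume $T^2\ge D$. Put $p_t=(t,t^2)$ and $\delta_t(\sigma)=\sigma_2-2t\sigma_1+t^2$, so that $\delta_t(p_{t'})=(t-t')^2$. Let $P$ consist of those $(\sigma,u)\in\conv\{p_1,\dots,p_T\}\times[-1,1]^D$ that satisfy
\[
\langle f,u\rangle\le\beta+(\|f\|_1+|\beta|)\,\delta_t(\sigma)
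\]
for every $t$ and every inequality $\langle f,u\rangle\le\beta$ of $P_t$. The fiber of $P$ over $p_t$ is exactly $P_t$.

Index the rows of $M$ by $1$, $T$ and the numbers of the row polytopes. Index its columns by $1$, $T$ and the numbers of the column polytopes. Set $M_{tt'}=\langle p_t,p_{t'}\rangle$. Then (b) follows at once.

For (a), note that $u_k^2\le|u_k|\le\delta_T(\sigma)$ on $P$. Hence $\|(\sigma,u)\|^2$ is at most the convex function $\|\sigma\|^2+D\delta_T(\sigma)$. For $t<T$, its value at $p_t$ is smaller than $\|p_T\|^2$, because $T^4-t^4\ge T^2(T-t)^2$. Thus $(p_T,0)$ is the unique longest vector of $P$. The entry $M_{TT}$ forces both factors with index $T$ to equal it.

Next, $p_1$ uniquely minimizes $\langle p_T,\cdot\rangle$ on the polygon. So $M_{1T}$ and $M_{T1}$ force both factors with index $1$ to equal $(p_1,0)$. Since $p_1$ and $p_T$ are linearly independent, every factor with index $t$ lies over $p_t$. The remaining coordinates give one point per polytope, with rows orthogonal to columns.
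\end{proof}

Let $b\ge1$ and $B=2^{b+1}-1$. The \emph{digit polytope} has variables $x_\ell,y_\ell\in[0,1]$ for $\ell\in[q+1]$, with $x_{q+1}=y_{q+1}=0$. Put $\Lambda_\ell(k)=B^2y_\ell-2kBx_\ell+k^2$. For $\ell\in[q]$ and integers $0\le k\le B$, its inequalities are
\[
\begin{array}{ll}
\Lambda_\ell(k)\ge y_{\ell+1}&(k\text{ even}),\\[2pt]
\Lambda_\ell(k)\ge y_{\ell+1}-2x_{\ell+1}+1&(k\text{ odd}),\\[2pt]
\Lambda_\ell(k+\tfrac12)\ge\tfrac14&(k\text{ odd}).
\end{array}
\]

\begin{lemma}\label{lem:digits}
At a point of the digit polytope with $y_1=x_1^2$, we have $y_\ell=x_\ell^2$ and $Bx_\ell\in[2\alpha_\ell,2\alpha_\ell+1]$ for all $\ell\in[q]$, where the digits $\alpha_\ell\in\{0,\dots,2^b-1\}$ are determined by $x_1$. Every string of digits occurs at such a point.
\end{lemma}
\begin{proof}
Let $g_\ell=y_\ell-x_\ell^2$ and $f_\ell=\dist(Bx_\ell,2\Z)$. Then $\Lambda_\ell(k)=(Bx_\ell-k)^2+B^2g_\ell$. The nearest even and odd integers in $[0,B]$ are at distances $f_\ell$ and $1-f_\ell$ from $Bx_\ell$. The first two families of inequalities are therefore equivalent to
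\[
B^2g_\ell-g_{\ell+1}\ge\max\{x_{\ell+1}^2-f_\ell^2,\ (1-x_{\ell+1})^2-(1-f_\ell)^2\}.
\]
The right side is nonnegative, and vanishes exactly when $x_{\ell+1}=f_\ell$. From $g_1=g_{q+1}=0$ we obtain $g_\ell=0$ and $x_{\ell+1}=f_\ell$ throughout. The third family now excludes $Bx_\ell\in(k,k+1)$ for odd $k$. Conversely, given the digits, set $x_\ell=(2\alpha_\ell+x_{\ell+1})/B$ and $y_\ell=x_\ell^2$ for $\ell=q,\dots,1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polyhedron}(b)]
Fix a large $d$, and put $q=h=\lfloor(d-11)/15\rfloor$. Given a formula with $\nu$ variables, let $b=\lceil\nu/q^3\rceil$. There are $q^2$ cells, each with $q$ digits of $b$ bits. Assign each variable its own bit.

Besides the basic tests, use one test for every ordered triple of cells. It reads the three cells, and uses the resulting pairs as $(x_1,y_1)$ in three copies of the digit polytope. Consider a clause whose three variables lie in these cells, in digit positions $\ell_1,\ell_2,\ell_3$. For each triple of digit values $(\alpha^1,\alpha^2,\alpha^3)$ in which $\alpha^s$ falsifies the $s$th literal for every $s$, add the inequality
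\[
\sum_{s=1}^3\Lambda^s_{\ell_s}(2\alpha^s+\tfrac12)\ge1 .
\]
By Lemma~\ref{lem:digits}, a summand is at most $1/4$ if its digit equals $\alpha^s$, and at least $9/4$ otherwise. All summands are nonnegative, so the inequality excludes exactly that triple. Hence a solution gives a satisfying assignment, and a satisfying assignment gives a bounded solution.

Apply Lemma~\ref{lem:polytope} with $e=6(q+1)$. The dimension is $15q+11$, which we pad to $d$ with zero coordinates. The number of tests depends only on $q$, so the matrix depends only on $d$. For fixed $d$ we have $2^b\le p\le2^{3b}\nu^{O(1)}$, and coefficients have $O(\log p)$ bits. An algorithm with running time $O(p^{cd^3})$ would solve 3-SAT in time
\[
\bigl(2^{3c(d/q)^3\nu}+2^{O(\nu/q^3)}\bigr)\nu^{O(1)}.
\]
Since $d\le16q$ for large $d$, this contradicts ETH when $c$ is small and $d$ is large.
\end{proof}

\section{Factorizations from the PSD cone}

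We now develop semidefinite counterparts of the two lemmas above.

\subsection{Squaring a matrix}

For symmetric matrices $Y_1,\dots,Y_4$ of equal order, consider the moment conditions
\begin{equation}\label{eq:moments}
\begin{pmatrix}I&Y_1&Y_2\\Y_1&Y_2&Y_3\\Y_2&Y_3&Y_4\end{pmatrix}\succeq0,
\qquad
\begin{pmatrix}I-Y_2&Y_1-Y_3\\Y_1-Y_3&Y_2-Y_4\end{pmatrix}\succeq0,
\end{equation}
and put $\Gamma=7\tr Y_2-\tr Y_4+\|Y_2\|^2-7\|Y_1\|^2$. The next proof uses a sum-of-squares form of Jensen's inequality, as in~\cite{lasserre}. The term $\|Y_2\|^2$ in $\Gamma$ will later make feedback convex.

\begin{lemma}\label{lem:squaring}
If~\eqref{eq:moments} holds and $\Gamma\le0$, then $Y_2=Y_1^2$ and $\|Y_1\|_{sp}\le1$. Conversely, if $Y$ is symmetric and $\|Y\|_{sp}\le1$, then $Y_k=Y^k$ satisfies~\eqref{eq:moments} with $\Gamma=0$.
\end{lemma}
\begin{proof}
Condition~\eqref{eq:moments} gives $Y_1^2\preceq Y_2\preceq I$. Let $v$ be a unit eigenvector of $Y_1$, with eigenvalue $a\in[-1,1]$, and put $m_k=v^TY_kv$. Define a linear functional on polynomials of degree at most four by $1\mapsto1$ and $\xi^k\mapsto m_k$. By~\eqref{eq:moments}, it is nonnegative on $f^2$ for $\deg f\le2$, and on $(1-\xi^2)f^2$ for $\deg f\le1$. It vanishes on $\xi-a$. Apply it to the identity
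\[
6\xi^2-\xi^4-(6a^2-a^4)-(12a-4a^3)(\xi-a)
=(\xi-a)^2\bigl(2(1-\xi^2)+(\xi-a)^2+4(1-a^2)\bigr).
\]
As $a^2\le m_2$, we get $6m_2-m_4\ge6a^2-a^4\ge6a^2-m_2^2$. Sum over an orthonormal eigenbasis of $Y_1$, using $\sum m_2^2\le\|Y_2\|^2$. The result is $\Gamma\ge\tr(Y_2-Y_1^2)$, which proves the first assertion.

For the converse, diagonalize $Y$. Then~\eqref{eq:moments} reduces to the scalar case, where both matrices are PSD of rank at most one. Substitution gives $\Gamma=0$.
\end{proof}

\subsection{Extracting $q^2$ bits}

A \emph{gate} is a pair $(i,k)\in[q]^2$, which we also denote by its number $\ell=(k-1)q+i$. Let $L=q^2$. Take $6q$ vertices $\alpha_1,\dots,\alpha_q$, $\beta_1,\dots,\beta_{2q}$, $\gamma_1,\dots,\gamma_{3q}$, and give gate $(i,k)$ the path
\[
\alpha_i,\ \beta_{i+k},\ \gamma_{i+2k}.
\]
These paths are edge-disjoint. For $z\in\R^L$, let $\Xi(z)\in\Sym^{6q}$ be the adjacency matrix in which both edges of gate $\ell$ have weight $z_\ell$. Then $\|\Xi(z)\|^2=4\|z\|^2$.

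Let $\out_\ell(Y)$ be the $(\alpha_i,\gamma_{i+2k})$ entry of $Y$. Different gates have different output positions. Write
\[
\out_\ell(\Xi(z)^2)=z_\ell^2+c_\ell(z).
\]
Each term of $c_\ell$ comes from another two-edge path with the same ends. Its edges belong to gates $(i,k')$ and $(i'',k'')$ with $k'+k''=2k$ and $k'\ne k$. One of $k',k''$ exceeds $k$, so one of these gates has number greater than $\ell$. Different terms have different first gates and different second gates. Consequently,
\begin{equation}\label{eq:cross}
0\le c_\ell(R)\le2R_{\ell+1}\sum_{j=1}^LR_j
\qquad\text{if }R_1\ge\dots\ge R_L\ge0\text{ and }\ell<L.
\end{equation}

We define a linear map $\cA:\Sym^{12q}\to\Sym^{12q}$. If $Y$ has diagonal blocks $Y',Y''\in\Sym^{6q}$, then $\cA(Y)=\Xi(z)\oplus\Xi(R)$, where $z_1=R_1=0$ and
\begin{equation}\label{eq:feedback}
z_{\ell+1}=\frac{2\out_\ell(Y')-5\out_\ell(Y'')}{30},
\qquad R_{\ell+1}=\frac{\out_\ell(Y'')}{30}\qquad(\ell<L).
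\end{equation}
Each output entry occurs twice in $Y$, and $(2a-5b)^2+b^2\le30(a^2+b^2)$. Hence
\begin{equation}\label{eq:weak}
\|\cA(Y)\|^2\le\|Y\|^2/15 .
\end{equation}
For $(x,\rho)\in\R^2$ let $S(x,\rho)=\Xi(xe_1)\oplus\Xi(\rho e_1)$. This matrix is orthogonal to the image of $\cA$, and its squared norm is $4(x^2+\rho^2)$. An \emph{orbit} of $(x,\rho)$ is a matrix $Y$ satisfying
\[
Y=S(x,\rho)+\cA(Y^2),\qquad\|Y\|_{sp}\le1 .
\]
We write it as $\Xi(z)\oplus\Xi(R)$, so that $z_1=x$ and $R_1=\rho$. If the terms $c_\ell$ were absent, the ratios $z_\ell/R_\ell$ would follow the map $u\mapsto2u^2-5$, whose iterates realize every sequence of signs. This property survives their presence.

\begin{lemma}\label{lem:orbit}
\begin{enumerate}
\item[(a)] A pair $(x,\rho)$ has at most one orbit, and its part $R$ depends only on $\rho$. An orbit exists if $x^2+\rho^2\le1/5$.
\item[(b)] If $0<\rho\le1/10$, then $0<R_{\ell+1}\le R_\ell^2$ for all $\ell<L$.
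\item[(c)] If $0<\rho\le1/10$ and $\sigma\in\{-1,1\}^L$, then there is $x\in[-1/5,1/5]$ such that the orbit of $(x,\rho)$ satisfies $\sigma_\ell z_\ell\ge R_\ell$ for all $\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
On the spectral unit ball, $\|Y^2-\widetilde Y^2\|\le2\|Y-\widetilde Y\|$. By~\eqref{eq:weak}, the map $Y\mapsto S(x,\rho)+\cA(Y^2)$ has Lipschitz constant at most $2/\sqrt{15}<1$ there. This gives uniqueness. The same argument applies to the second block alone, whose equation does not involve $x$. If $x^2+\rho^2\le1/5$, the map preserves the Frobenius unit ball, since $4/5+1/15<1$. It then has a fixed point, proving (a).

For (b) and (c), take $g\in[1,1.1]^{L-1}$ and $u\in[1,2]^{L-1}$. Set $u_L=1$ and
\[
R_1=\rho,\qquad R_{\ell+1}=g_\ell R_\ell^2/30,\qquad z_\ell=\sigma_\ell u_\ell R_\ell .
\]
Then $0<R_{\ell+1}\le R_\ell^2\le R_\ell/10$, so $\sum_\ell R_\ell\le1/9$. By~\eqref{eq:cross},
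\[
0\le c_\ell(R)\le0.01R_\ell^2,\qquad|c_\ell(z)|\le4c_\ell(R)\le0.04R_\ell^2 .
\]
For $\ell<L$ define
\[
g'_\ell=1+\frac{c_\ell(R)}{R_\ell^2},\qquad
u'_\ell=\left(\frac{g_\ell(5+\sigma_{\ell+1}u_{\ell+1})}2-\frac{c_\ell(z)}{R_\ell^2}\right)^{1/2}.
\]
We have $g'_\ell\in[1,1.01]$, and the expression under the root lies in $[1.46,3.89]$. So $(g,u)\mapsto(g',u')$ is a continuous map of a box into itself, and Brouwer's theorem gives a fixed point. At that point,
\[
R_\ell^2+c_\ell(R)=30R_{\ell+1},\qquad z_\ell^2+c_\ell(z)=15(5R_{\ell+1}+z_{\ell+1}).
\]
These are the equations~\eqref{eq:feedback} with $Y'=\Xi(z)^2$ and $Y''=\Xi(R)^2$. Also $\|\Xi(z)\oplus\Xi(R)\|^2\le20/81$. We have therefore found the orbit of $(z_1,\rho)$, which proves (c). Since $R$ depends only on $\rho$, it proves (b) too.
\end{proof}

Let $\Sigma$ be the following system in the variables $x,\rho,y\in\R$ and $Y_2,Y_3,Y_4\in\Sym^{12q}$. Substitute
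\[
Y_1=S(x,\rho)+\cA(Y_2)=:\Xi(z)\oplus\Xi(R),
\]
so that $z$ and $R$ are linear in the variables. Impose~\eqref{eq:moments} and
\begin{equation}\label{eq:gap}
7\tr Y_2-\tr Y_4+\bigl(\|Y_2\|^2-7\|\cA(Y_2)\|^2\bigr)\le28y .
\end{equation}

\begin{lemma}\label{lem:decoder}
With auxiliary variables, $\Sigma$ is a rational LMI of order $O(q)$, constructible in time $q^{O(1)}$. In every solution with $y=x^2+\rho^2$, the matrix $Y_1$ is the orbit of $(x,\rho)$, and $Y_2=Y_1^2$. Every orbit extends to such a solution whose entries are at most $q^{O(1)}$ in absolute value.
\end{lemma}
\begin{proof}
By~\eqref{eq:weak}, the quadratic form in parentheses in~\eqref{eq:gap} is positive definite. It is a direct sum of $O(q^2)$ rational forms in one or two variables, drawn from a list independent of $q$. By diagonalization and the four-square theorem, it is a sum of $O(q^2)$ squares of rational linear forms. Fact~\ref{fact:quadratic} then expresses~\eqref{eq:gap} in order $O(q)$.

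Since $\|Y_1\|^2=4(x^2+\rho^2)+\|\cA(Y_2)\|^2$, inequality~\eqref{eq:gap} says that $\Gamma\le28(y-x^2-\rho^2)$. The remaining assertions follow from Lemma~\ref{lem:squaring}.
\end{proof}

\subsection{From tests to a matrix}

The next lemma stores $q^4$ cells in a factorization of size $O(q)$. It begins by using an identity submatrix to force factors of rank one, a familiar device~\cite{survey,shitov-hard}.

\begin{lemma}\label{lem:embed}
Consider a test system of height $h=q^3$ with
\[
\cD_t=\{\zeta: F_t+\cL(\zeta,\omega)\succeq0\text{ for some }\omega\},
\]
where the $F_t\in\Sym^{r'}$ are rational and the rational linear map $\cL$ does not depend on $t$. Let $W$ be a positive integer. There is $r_0=O(q+r')$ such that, for every $r\ge r_0$, one can construct a nonnegative rational matrix $M$ with the following properties, in time polynomial in $r$ and the input length $N$.
\begin{enumerate}
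\item[(a)] If $M$ has PSD rank at most $r$, then the system has a solution.
\item[(b)] If there is a bounded solution in which every test has a witness with $0\preceq F_t+\cL(\zeta,\omega)\preceq2WI$, then $M$ has PSD rank at most $r$.
\item[(c)] If the hypothesis of (b) holds after real changes of at most $\eta$ in the entries of the $F_t$, then $\|M-M'\|_\infty\le2^{(N+r)^{O(1)}}\eta$ for some $M'$ of PSD rank at most $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Append to the LMI the scalar blocks $1+\zeta^s_l\ge0$, and let $r'$ now denote its new order. This only shrinks the sets $\cD_t$, and it preserves the hypothesis of (b). There is now a rational linear map $\pi$ on $\R^{r'\times r'}$ with $\pi(\cL(\zeta,\omega))=\zeta$.

Index the coordinates of $\R^r$ by $0,\dots,r-1$. Among the nonzero indices, choose disjoint sets $E,E'$ of size $r'$ and, for each $s\in[3]$, sets $I_s,J_s,K_s$ of size $q$ and $N_s$ of size $w$. Identify $[h]$ with $I_s\times J_s\times K_s$, and the coordinates of $\R^w$ with $N_s$. Call the matrix positions in the sets $I_s\times J_s$, and their transposes, \emph{hidden}.

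\medskip\noindent\emph{The frame.}
The \emph{frame columns} are the matrices $vv^T$ for $v=e_k$ ($k\ge0$) and $v=e_0-e_k$ ($k\ge1$). The \emph{frame rows} are the matrices $uu^T$ for $u=e_k$ ($k\ge0$), $u=e_0+e_k$ ($k\ge1$), and $u=e_0+e_k+e_l$, where $1\le k<l$ and $(k,l)$ is not hidden. Their inner products form a submatrix of $M$. We claim that, after a change of basis, every size-$r$ factorization of this submatrix consists of exactly these matrices.

Let $A_k,B_k$ be the factors of the row and column given by $e_k$, so that $\langle A_k,B_l\rangle=\delta_{kl}$. Their ranges are orthogonal when $k\ne l$, and not orthogonal when $k=l$. We can therefore choose biorthogonal bases with $a_k$ in the range of $A_k$ and $b_k$ in the range of $B_k$. Orthogonality forces each range to be the line through the chosen vector. After a transformation $A\mapsto GAG^T$, $B\mapsto G^{-T}BG^{-1}$, we have $A_k=B_k=e_ke_k^T$. This determines the diagonal of every factor.

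The factors for $e_0+e_k$ and $e_0-e_k$ are now supported on $\{0,k\}$, with unit diagonal and off-diagonal entries $a,b\in[-1,1]$. Their inner product is $2+2ab=0$. After changing the sign of coordinate $k$ if necessary, $a=1$ and $b=-1$. This determines row $0$ of every factor. Finally, the factor for $e_0+e_k+e_l$ is the Gram matrix of three unit vectors, the last two of which have inner product $1$ with the first. They coincide, which proves the claim.

\medskip\noindent\emph{The remaining rows and columns.}
Add one row for each test $t$. If its addresses are $a_s=(i_s,j_s,k_s)$, define a diagonal matrix $\Delta_t$ with entries
\[
1\text{ at }i_s\text{ and }j_s,\qquad 2w\text{ on }K_s\setminus\{k_s\},\qquad 2q\text{ on }N_s,\qquad W\text{ on }E\cup E',
\]
and zero elsewhere. The entries of row $t$ in the frame columns are their inner products with $\Delta_t$.

For $A\in\Sym^r$, let $C(A)$ be its $E\times E'$ block, and put $G_t(A)=C(A)+WI-F_t$. We want the factor $A$ of row $t$ to satisfy
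\begin{align}
\phi(G_t(A))&=0,\label{eq:linear}\\
\sum_{i\in I_s,\,j\in J_s}A_{ij}\,(X^s_{(i,j,k)})_l+A_{kl}&=\pi(G_t(A))^s_l
\qquad(s\in[3],\ k\in K_s,\ l\in N_s).\label{eq:read}
\end{align}
Here $\phi$ runs over a rational basis of the linear functionals on $\R^{r'\times r'}$ that vanish on the image of $\cL$.

Each equation has the form $\langle A,B\rangle=f_t$. The number $f_t$ is rational and affine in $F_t$. The symmetric matrix $B$ has zero diagonal and does not depend on $t$. Its entries are known, except that in~\eqref{eq:read} its $I_s\times J_s$ block consists of the unknowns $(X^s_{(i,j,k)})_l/2$.

Add one column for each equation. Let $D_B$ be the diagonal indicator matrix of $E\cup E'$ for~\eqref{eq:linear}, and of $E\cup E'\cup I_s\cup J_s\cup K_s\cup N_s$ for~\eqref{eq:read}. The intended factor of the column is $B+W'D_B$. Its entries in the frame rows are the corresponding inner products, which do not involve the unknowns. Its entry in row $t$ is $f_t+W'\langle\Delta_t,D_B\rangle$. Choose the integer $W'$ large enough that these last entries are nonnegative, and that $B+W'D_B\succeq0$ whenever the unknowns lie in $[-1,1]$. Polynomially many bits suffice. This defines a nonnegative matrix $M$.

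\medskip\noindent\emph{Proof of (a).}
Normalize a factorization as in the claim. The factor $A$ of row $t$ has diagonal $\Delta_t$. The frame rows span all symmetric matrices that vanish in the hidden positions. So each added column agrees with its intended factor outside those positions. Its hidden entries vanish wherever its diagonal does, and its remaining hidden entries define values of the unknowns. Each unknown occurs in just one column. Thus~\eqref{eq:linear} and~\eqref{eq:read} hold for all tests, with one common family $X^s_a$.

By~\eqref{eq:linear}, $G_t(A)=\cL(\zeta,\omega)$ for some $\zeta,\omega$. In particular $C(A)$ is symmetric. The principal submatrix of $A$ on $E\cup E'$ has $C(A)$ as its off-diagonal block. To fix its diagonal blocks, we include among the equations~\eqref{eq:linear} also
\begin{equation}\label{eq:blocks}
A_{kl}=0\qquad\text{for distinct $k,l$ both in $E$ or both in $E'$},
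\end{equation}
with columns constructed by the same rule. That principal submatrix is then $\left(\begin{smallmatrix}WI&C(A)\\C(A)&WI\end{smallmatrix}\right)\succeq0$. Hence $F_t+\cL(\zeta,\omega)=C(A)+WI\succeq0$, and $\zeta\in\cD_t$.

The zeros of $\Delta_t$ force $A_{k_sl}=0$. They also leave $\lambda_s:=A_{i_sj_s}$ as the only possibly nonzero entry in $I_s\times J_s$. Equation~\eqref{eq:read} with $k=k_s$ now gives $\zeta^s=\lambda_sX^s_{a_s}$, as required.

\medskip\noindent\emph{Proof of (b) and (c).}
Use the frame and the intended column factors. For test $t$, take the symmetric matrix $A$ with diagonal $\Delta_t$ whose only other nonzero entries are given by
\[
A_{i_sj_s}=\lambda_s,\qquad
A_{kl}=\zeta^s_l-\lambda_s(X^s_{(i_s,j_s,k)})_l\quad(k\in K_s,\ l\in N_s),\qquad
C(A)=F_t+\cL(\zeta,\omega)-WI .
\]
Here $|A_{kl}|\le2$, and row $k_s$ vanishes. So the blocks outside $E\cup E'$ are diagonally dominant. The block on $E\cup E'$ is PSD because $\|C(A)\|_{sp}\le W$. The frame columns see only the diagonal and row $0$ of $A$, and~\eqref{eq:linear}--\eqref{eq:blocks} hold. This proves (b).

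For (c), carry out the same construction with the changed matrices $F_t$, keeping $\pi$, the functionals $\phi$ and $W'$. The only entries of $M$ that change are those containing some $f_t$. These are affine functions of $F_t$ whose coefficients have polynomially many bits.
\end{proof}

\section{Proofs of Theorems~\ref{thm:accuracy} and~\ref{thm:time}}

Both lower bounds use height $h=q^3$ and the following common LMI. Its variables include $\zeta^1,\zeta^2,\zeta^3$ and a scalar $e\ge0$. For each $s\in[3]$ it contains a copy of $\Sigma$, whose variables carry the superscript $s$. It also has vectors $v^s,\mu^s\in\R^q$ and scalars $\kappa^s,\theta^s$, subject to
\begin{equation}\label{eq:abs}
-\mu^s\le v^s\le\mu^s,\qquad\|\mu^s\|^2\le\kappa^s .
\end{equation}
By Lemma~\ref{lem:decoder} and Fact~\ref{fact:quadratic}, its order is $O(q)$.

Each test adds some affine equations. These are chosen in groups from a fixed list of $O(q)$ groups, each containing $O(q)$ equations. For example, the basic tests need $q+1$ groups, since~\eqref{eq:copy} and~\eqref{eq:square} do not mention the address. Make each group a row of the matrix $\Phi$ in Fact~\ref{fact:switch}. Then all tests are LMIs of order $O(q)$ that differ only in their constant terms, as Lemma~\ref{lem:embed} requires.

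In the solutions constructed below, unused variables are zero and all variables are bounded by $q^{O(1)}$. We may therefore take $W_0$ in Fact~\ref{fact:switch}, and then $W$ in Lemma~\ref{lem:embed}, to be fixed polynomials in $q$.

\subsection{Running time}

\begin{proof}[Proof of Theorem~\ref{thm:time}(b)]
Given a formula on $\nu\ge2$ variables, let $q=\lceil\nu^{1/6}\rceil$. There are $q^4$ cells and $q^2$ gates. Assign each variable its own pair of a cell and a gate.

Take the basic tests and one test per clause. Suppose that the $s$th literal of the clause uses cell $(a_s,j)$ and gate $(i,k)$. Let $\sigma$ be $1$ if this literal is positive and $-1$ otherwise. For each $s$, the test imposes three groups of equations:
\begin{align*}
&\zeta^s_0=1,\quad x^s=x_j(\zeta^s),\quad \rho^s=\tfrac1{10},\quad y^s=y_j(\zeta^s)+\tfrac1{100};\\
&v^s=(z^s_{(i,1)},\dots,z^s_{(i,q)}),\quad \kappa^s=(Y^s_2)_{\alpha_i\alpha_i};\\
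&\theta^s=\mu^s_k+\sigma v^s_k .
\end{align*}
The entry of $Y^s_2$ is taken in its first diagonal block. The test also imposes
\begin{equation}\label{eq:clause}
\theta^1+\theta^2+\theta^3=R^1_L+e .
\end{equation}
The three kinds of groups are indexed by $(s,j)$, $(s,i)$ and $(s,k,\sigma)$, so $O(q)$ groups serve all clauses.

Consider a solution. Proposition~\ref{prop:cells} gives $y^s=(x^s)^2+(\rho^s)^2$. By Lemma~\ref{lem:decoder}, $Y^s_1$ is the orbit of $(x_{a_sj},1/10)$, and $Y^s_2=(Y^s_1)^2$. By Lemma~\ref{lem:orbit}(a), all tests that read a given cell obtain the same orbit. Declare a variable true exactly when its coordinate $z_\ell$ in that orbit is positive.

The $(\alpha_i,\alpha_i)$ entry of $\Xi(z)^2$ is $\sum_kz_{(i,k)}^2$. So $\kappa^s=\|v^s\|^2$, and~\eqref{eq:abs} forces $\mu^s_k=|v^s_k|$ for all $k$. Therefore
\[
\theta^s=|z^s_{(i,k)}|+\sigma z^s_{(i,k)} .
\]
Since $R^1_L>0$ by Lemma~\ref{lem:orbit}(b), equation~\eqref{eq:clause} makes some $\theta^s$ positive. The corresponding literal is true.

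Conversely, given a satisfying assignment, choose the content of each cell by Lemma~\ref{lem:orbit}(c), with $\rho=1/10$ and signs given by the assignment. Extend the orbits by Lemma~\ref{lem:decoder}. Every $\theta^s$ is nonnegative, and a true literal has $\theta^s\ge2R_L$. So~\eqref{eq:clause} holds with some $e\ge0$, and we have a bounded solution.

Lemma~\ref{lem:embed} now produces, in polynomial time, an integer $r=\Theta(\nu^{1/6})$ and a matrix of encoding length $r^{O(1)}$. Its PSD rank is at most $r$ exactly when the formula is satisfiable. Running time $O(2^{cr^6})$ would thus contradict ETH for small $c$.
\end{proof}

\subsection{Accuracy}

\begin{proof}[Proof of Theorem~\ref{thm:accuracy}(b)]
List the $T=q^4$ cells in any order, and denote their contents by $\chi_1,\dots,\chi_T$. Take the basic tests, a test requiring $\chi_1=1/10$, and a test requiring $\chi_T=\eta$, where $\eta$ is a parameter. For consecutive cells $(a,j)$ and $(a',j')$, add a test with addresses $(a,a',a)$ and the two groups
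\[
\zeta^1_0=1,\quad x^1=0,\quad\rho^1=x_j(\zeta^1),\quad y^1=y_j(\zeta^1);
\qquad\quad
\zeta^2_0=1,\quad x_{j'}(\zeta^2)=R^1_L .
\]
Again there are $O(q)$ groups. By Lemma~\ref{lem:decoder}, these tests say that $\chi_{t+1}$ is the coordinate $R_L$ of the orbit of $(0,\chi_t)$. By induction and Lemma~\ref{lem:orbit}, all these orbits exist and are unique, and $0<\chi_{t+1}\le\chi_t^{2^{L-1}}$. The system therefore has a solution for exactly one value $\eta=\eta^*$. For that value it has a bounded solution, and
\[
0<\eta^*\le10^{-2^{(L-1)(T-1)}}.
\]

Given a large $r$, choose $q=\Theta(r)$ with $r_0\le r$, and apply Lemma~\ref{lem:embed} to the system with $\eta=0$. By part (a) of that lemma, the resulting matrix has PSD rank greater than $r$. By part (c), it is within $2^{r^{O(1)}}\eta^*$ of a matrix of PSD rank at most $r$. Clearing denominators preserves both statements and gives an integer matrix with $1\le H\le2^{r^{O(1)}}$. Since $(L-1)(T-1)=\Omega(r^6)$, the error is at most $(2H)^{-2^{cr^6}}$ for a suitable $c>0$.
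\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:accuracy}(a)]
Put $d=r^2$ and $\delta=\epsilon H\le1$. Let $M'$ have PSD rank at most $r$, with $\|M-M'\|_\infty\le\delta$. The minors of $M'$ of order $d+1$ vanish. Those of $M$ are thus integers of absolute value at most $(d+2)!\,(2H)^d\delta$, which is less than $1$ for large $C$. So $k=\rank M\le d$.

Delete repeated rows of $M$, and the corresponding rows of $M'$. This does not change the PSD rank of $M$. A row is determined by its entries in $k$ independent columns, so now $n\le(H+1)^d$. Cramer's rule gives $M_{ij}=\langle a_i,b_j\rangle$ with rational $a_i,b_j\in\R^k$ of $r^{O(1)}\log(2H)$ bits. By Theorem~\ref{thm:rescale}, $M'$ has factors $u_i,v_j$ of the form $GG^T$ with $\|G\|^2\le2r^2H$.

Let $\mathcal T$ be the set of $t\ge0$ for which there is an orthogonal projection $\Pi$ such that each of the inequalities
\[
t\,\|(I-\Pi)(GG^T,a_i)\|^2\le1\quad(i\in[n]),\qquad
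t\,\|\Pi(GG^T,-b_j)\|^2\le1\quad(j\in[m])
\]
has its own solution $G$ with $\|G\|^2\le2r^2H$. If $\mathcal T$ is unbounded, then compactness and Proposition~\ref{prop:projector} give an exact factorization of $M$. Suppose instead that $t^*=\sup\mathcal T$ is finite.

Eliminate $G$ from each condition separately, using Theorem~\ref{thm:qe}(a). The resulting polynomials in $(\Pi,t)$ have degree $2^{O(r^2)}$ and coefficients of $2^{O(r^6)}\log(2H)$ bits. Now eliminate the $O(r^4)$ entries of $\Pi$. The bounds on degree and bits do not depend on the number of polynomials. So $\mathcal T$ is described by univariate integer polynomials whose coefficients have $2^{O(r^6)}\log(2H)$ bits. Its boundary point $t^*$ is a root of a nonzero one, and Cauchy's bound gives
\[
t^*\le(2H)^{2^{O(r^6)}}.
\]

On the other hand, let $U$ be the matrix with rows $(u_i,a_i)$. Let $\Pi$ project onto the span of its right singular vectors with singular value at least $\sqrt\delta$. Then $\|(I-\Pi)(u_i,a_i)\|^2\le\delta$ for all $i$, and
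\[
\delta\,\|\Pi(v_j,-b_j)\|^2\le\|U(v_j,-b_j)\|^2=\sum_i(M'_{ij}-M_{ij})^2\le n\delta^2
\]
for all $j$. Hence $1/(n\delta)\in\mathcal T$. For a sufficiently large absolute constant $C$, this contradicts the bound on $t^*$.
\end{proof}

\section{Open Questions}

The hard matrices in Theorem~\ref{thm:polyhedron} have rank two, because the polytope can carry the whole instance. The PSD cone is fixed, and our PSD constructions need matrices of growing rank. This suggests the following question.
\begin{quote}
Does the exponent $r^6$ in Theorems~\ref{thm:accuracy} and~\ref{thm:time} remain necessary when the rank of $M$ is bounded by an absolute constant?
\end{quote}
At the other extreme, $\rank M=\binom{r+1}2$, the algorithm of~\cite{GRT} shows that the exponent of the running time is smaller. We do not know how it depends on the deficiency $\binom{r+1}2-\rank M$. It would also be interesting to know whether the examples in Theorem~\ref{thm:accuracy}(b) can have all their entries in $\{0,1\}$.

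\end{document}
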